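# In Finite Dimension Strong Mixing Is as Good as Absolute Regularity: a Maximal Inequality for Arbitrary Classes and the Rates of Estimation of Conditional Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that, on an alphabet of size polynomial in $n$, an α-mixing sequence satisfies the maximal inequality known for β-mixing sequences, up to a factor $n^{o(1)}$. The class of functions may be exponentially large and the mixing rate is arbitrary. This gives an index of resolvability bound for conditional quantile estimators over general sieves, including neural networks of any depth. For every non-degenerate equi-Hölder class and every mixing rate, we then determine the minimax risk up to $n^{o(1)}$ by an entropy formula. The formula is the same under α-mixing and β-mixing, and the same for quantiles and for regression.

**Keywords:** Conditional quantiles, strong mixing, maximal inequality, neural networks, minimax risk.

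**AMS Subject Classification:** 62G20, 62G08, 60E15.

## § 1. Introduction

Since Koenker and Bassett (1978), conditional quantiles have usually been estimated by minimizing the check loss. White (1992) proved that this method is consistent over single hidden layer networks. Zhang (2004), building on Barron (1994), bounded its risk by an index of resolvability and found the rates known for regression. For β-mixing data that paper allows polynomially decreasing coefficients. For α-mixing data it requires decay like $\exp(-k^\gamma)$.

The same division runs through the literature. Under β-mixing, the coupling of Berbee (1979) makes large classes tractable at any rate; see Yu (1994), Doukhan, Massart and Rio (1995), Chen and Shen (1998) and Deb and Mukherjee (2024). Under α-mixing, general entropy bounds rest on exponential inequalities, and hence on very fast mixing. Examples are Modha and Masry (1996), the deep quantile networks of Kengne and Ockegna (2026), and the maximal inequality of Dedecker, Kroll, Merlevède and Wendler (2026).

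At polynomial α-mixing rates, sums have only polynomial tail bounds (Rio (2017)). Accordingly, Andrews and Pollard (1994) and Ben Hariz (2005) restrict the covering numbers themselves, not their logarithms. Discretizing and coupling as in Bradley (1983) costs a power of the number of cells, which brings back the curse of dimensionality.

We show that in finite dimension this division disappears, up to a factor $n^{o(1)}$. The main result is Theorem 3.1, a maximal inequality that asks for no structure of the class and no decay of the coefficients. Its statistical form is Theorem 4.1, which identifies the minimax risk class by class. For independent data, entropy characterizations of minimax rates are given by Yang and Barron (1999) and, for quantiles, by Zhao and Yang (2023).

The proof of Theorem 3.1 uses neither a coupling nor a union bound. We replace the function selected by the data with its conditional expectation given the past, then given the future, then given the past again, and so on. Strong mixing shrinks the function at each step. The key point is that each step increases its complexity only by a power of a logarithm.

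Several ingredients are borrowed. Selection bias is bounded by information as in Russo and Zou (2016), and by sequential prediction as in Abélès, Clerico and Neu (2024). The use of both time directions recalls Lyons and Zheng (1988). Lemma 3.1 is the covariance inequality of Dehling and Philipp (1982). Lemma 3.2 (ii) adapts the multiplicative updates of Littlestone and Warmuth (1994) and Hardt and Rothblum (2010). Lemma 4.1 adapts a counting argument of Alon et al. (1997).

Section 2 fixes the notation and hypotheses. Section 3 proves the maximal inequality and the risk bound. Section 4 gives the minimax risk and the resulting rates.

## § 2. Notations and Assumptions

For σ-fields $\mathcal B,\mathcal C$, put
$$\alpha(\mathcal B,\mathcal C)=\sup_{B\in\mathcal B,\,C\in\mathcal C}|\mathsf P(B\cap C)-\mathsf P(B)\mathsf P(C)|.$$
Let $\beta(\mathcal B,\mathcal C)\ge\alpha(\mathcal B,\mathcal C)$ be the total variation distance between the joint law and the product law. For a sequence $(Z_t)$, let $\alpha_Z(k)$ and $\beta_Z(k)$ be the suprema over $t$ of these coefficients between $\sigma(Z_s,s\le t)$ and $\sigma(Z_s,s\ge t+k)$.

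Fix any sequence $1=\alpha_0\ge\alpha_1\ge\cdots\ge0$. We call $Z$ α-mixing at this rate if $\alpha_Z(k)\le\alpha_k$ for all $k\ge1$, and β-mixing at this rate if $\beta_Z(k)\le\alpha_k$. The sample size is $n\ge100$. Define
$$V_q(u)=\sum_{k=0}^{q-1}(\alpha_k\wedge u),\qquad \Psi(h,u)=1\wedge\min_{1\le q\le n}\Big\{\sqrt{hV_q(u)}+qh+\alpha_q\Big\}.\tag{1}$$
The function $\Psi$ is nondecreasing in both variables, constant in $u$ for $u\ge1$, and satisfies
$$\Psi(ch,c'u)\le c\sqrt{c'}\,\Psi(h,u),\qquad c,c'\ge1.\tag{2}$$

In the statistical results, $Z_t=(X_t,Y_t)\in[-1,1]^d\times\mathbb R$ is strictly stationary, and $X_t$ has an arbitrary law $\mu$. Let $F(\cdot|x)$ be the conditional distribution function of $Y_t$, and $\theta_0(x)$ its $\xi$th quantile. Put $\xi_0=\xi\wedge(1-\xi)>0$ and $r(\theta,\theta')=\int(\theta-\theta')^2d\mu$. We use the following hypotheses.

**H1:** $|\theta_0|\le1$.

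**H2:** $M_1|s|\le|F(\theta_0(x)+s|x)-\xi|\le M_2|s|$ for all $x$ and $|s|\le2$. Here $0<M_1\le M_2$. Decreasing $M_1$ weakens the hypothesis, and we take $M_1\le\xi_0/8$.

**H3:** The sieve $G_n$ consists of measurable functions with values in $[-1,1]$. For a fixed $\nu$, there is a measurable partition of $[-1,1]^d$ into at most $n^\nu$ cells, on each of which every $\theta\in G_n$ varies by at most $1/n$.

H2 holds if the conditional densities are uniformly bounded above, and uniformly bounded below near the quantile. H3 holds if the Lipschitz or Hölder constants in $G_n$ are polynomial in $n$. It also holds for any clipped sieve whose inputs are rounded to a grid of mesh $1/n$.

Let $\rho(y)=y(\xi-1_{\{y<0\}})$. The estimator $\widehat\theta_n$ is any measurable choice in $G_n$ that minimizes $n^{-1}\sum_{t\le n}\rho(Y_t-\theta(X_t))$ to within $1/n$.

We write $H(\delta,G)$ for the maximum of $1$ and the logarithm of the least cardinality of a $\delta$-net of $G$. Nets are in the supremum norm, with centres in $G$. The letters $C,c$ denote positive constants, which are absolute in Theorem 3.1 and its lemmas. Elsewhere they may depend on the fixed parameters of the model, but not on $n$. Finally,
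$$L_n=\exp\{C(\log n)^{3/4}(\log\log n)^{1/4}\}=n^{o(1)}.$$

## § 3. Fundamental Theorems

**Theorem 3.1** Let $Z_1,\dots,Z_n$ be α-mixing at rate $(\alpha_k)$, with common law $P$ on a set $\mathcal Z$ of at most $N$ elements, and let $P_n$ be their empirical measure. Put
$$\ell=\log(nN),\qquad\lambda=\sqrt{\ell\log\ell},\qquad L=\exp\{C(\lambda+\sqrt{\lambda\log n})\}.$$
Let $\mathcal G$ be any finite class of functions bounded by $B$, and $H=1\vee\log|\mathcal G|$. Then every random element $\widehat g$ of $\mathcal G$ with $\mathsf EP\widehat g^{\,2}\le\sigma^2$ satisfies
$$|\mathsf E(P_n-P)\widehat g|\le L\,B\,\Psi(H/n,\sigma^2/B^2).\tag{3}$$

Applied to $\mathcal G\cup(-\mathcal G)$, this bounds $\mathsf E\max_g|P_ng-Pg|$. Apart from $L$, it is the bound that Berbee's coupling and Bernstein's inequality give under β-mixing. For example, if $\sum\alpha_k<\infty$, the choice $q=\lceil\sqrt{n/H}\rceil$ gives the order $LB\sqrt{H/n}$.

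If $N$ is polynomial in $n$, then $L\le L_n$. More generally, $L=n^{o(1)}$ whenever $\ell\log\ell=o(\log^2n)$.

**Theorem 3.2** Suppose that $Z$ is α-mixing at rate $(\alpha_k)$ and that H1–H3 hold. For $R\in[1/n,1]$, put
$$S=\sup_{R\le\delta\le1}\delta\,\Psi\big(H(\delta,G_n)/n,\;R/\delta^2\big).$$
Then
$$\mathsf Er(\widehat\theta_n,\theta_0)\le C\inf_{\theta\in G_n}r(\theta,\theta_0)+L_n(R+S^2/R).$$

**Corollary 3.1** Under the same hypotheses,
$$\mathsf Er(\widehat\theta_n,\theta_0)\le C\inf_{\theta\in G_n}r(\theta,\theta_0)+L_n\min_{1\le q\le n}\Big\{\frac{q\,H(1/n,G_n)}{n}+\alpha_q\Big\}.$$

This is an index of resolvability bound for every strong mixing rate and every architecture.

The proof of Theorem 3.1 rests on four lemmas.

**Lemma 3.1** Let $\mathcal B,\mathcal C$ be finite σ-fields. Let $U$ be a $\mathcal B$-measurable vector in a real Hilbert space, with $\|U\|\le\gamma$. Then
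$$\mathsf E\|\mathsf E(U|\mathcal C)-\mathsf EU\|\le8\gamma\,\alpha(\mathcal B,\mathcal C).$$

**Proof** Let $B_i,C_j$ be the atoms. The bilinear form with matrix $\mathsf P(B_i\cap C_j)-\mathsf P(B_i)\mathsf P(C_j)$ is at most $4\alpha(\mathcal B,\mathcal C)$ on vectors of signs. By Grothendieck's inequality, replacing signs by vectors of the unit ball multiplies this bound by less than $2$ (Krivine (1979)). Hence $\mathsf E\langle U-\mathsf EU,U'\rangle\le8\gamma\alpha(\mathcal B,\mathcal C)$ for every $\mathcal C$-measurable $U'$ with $\|U'\|\le1$. Take $U'$ in the direction of $\mathsf E(U|\mathcal C)-\mathsf EU$. #

The next three lemmas concern a fixed subsequence of the sample, relabelled $Z_1,\dots,Z_m$.

An *array* is a random function $G=(G_t(z))$ on $\{1,\dots,m\}\times\mathcal Z$ with finitely many possible values. It may also depend on variables outside the subsequence. We write $\operatorname{Ent}(G)$ for the Shannon entropy of the whole array, and put
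$$\Delta(G)=\mathsf E\sum_t\big(G_t(Z_t)-PG_t\big),\qquad W(G)=\mathsf E\sum_t\big(|G_t|(Z_t)+P|G_t|\big).$$
The functional $\Delta$ is linear, vanishes on non-random arrays, and satisfies $|\Delta|\le W$.

A *set* is an array $A$ with values in $\{0,1\}$, and $H(A)=1\vee\operatorname{Ent}(A)$. The two *sides* are the families $\sigma(Z_s,s<t)$ and $\sigma(Z_s,s>t)$, indexed by $t$. An array is *adapted* to a side $(\mathcal S_t)$ if each $G_t$ is $\mathcal S_t$-measurable. Given a set $A$ and a side, put
$$v_t(z)=\mathsf E(A_t(z)|\mathcal S_t),\qquad\bar v_t(z)=\mathsf EA_t(z).$$

**Lemma 3.2** Let $H=H(A)$.

(i) We have $\big|(\mathsf E\sum_tA_t(Z_t))^{1/2}-(\mathsf E\sum_tv_t(Z_t))^{1/2}\big|\le\sqrt H$.

(ii) For $\tau\in[1/(2n),1]$, there is a $[0,1]$-valued array $u$, adapted to the chosen side, such that $|u-\sqrt v|\le\tau$ everywhere and $\operatorname{Ent}(u)\le C\ell H/\tau^2$.

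**Proof** By reversing time, assume that the side is the past. Let $\pi_t$ be the conditional law of $A$ given $Z_1,\dots,Z_{t-1}$. Write $\mathrm{kl}(x,y)$ for the Kullback divergence between two Bernoulli laws, and recall that $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$.

(i) Put $w_t=\mathsf E(A_t(Z_t)|Z_1,\dots,Z_t)$. Given $Z_1,\dots,Z_t$, the numbers $w_t$ and $v_t(Z_t)$ are the probabilities of the same event under $\pi_{t+1}$ and $\pi_t$. By data processing and the chain rule,
$$\mathsf E\sum_t\big(\sqrt{w_t}-\sqrt{v_t(Z_t)}\big)^2\le\mathsf E\sum_t\mathrm{KL}(\pi_{t+1}\|\pi_t)=I(A;Z_1,\dots,Z_m)\le H.$$
Minkowski's inequality gives (i).

(ii) Let $j=\lceil4/\tau^2\rceil$, and put $y(x)=(1+\lceil jx\rceil)/(j+2)\in(0,1)$ for $x\in[0,1]$. Both $x/y(x)$ and $(1-x)/(1-y(x))$ are at most $1+2/j$. Hence $\mathrm{kl}(x,y(x))\le\tau^2/2$.

We maintain a law $Q$ on the support of $A$, starting from the law of $A$. Write $Q_{t,z}=Q\{a:a_t(z)=1\}$. In round $t=1,\dots,m$, repeat the following correction as long as some $z$ satisfies $|\sqrt{Q_{t,z}}-\sqrt{v_t(z)}|>\tau$. Take the first such $z$ and put $y=y(v_t(z))$. Multiply $Q(a)$ by $y/Q_{t,z}$ if $a_t(z)=1$, and by $(1-y)/(1-Q_{t,z})$ otherwise.

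The law $Q$ keeps full support. Thus $Q_{t,z}\in\{0,1\}$ would force $v_t(z)=Q_{t,z}$, and the correction is well defined. It increases $\sum_a\pi_t(a)\log Q(a)$ by
$$\mathrm{kl}(v_t(z),Q_{t,z})-\mathrm{kl}(v_t(z),y)\ge\tau^2/2.$$
This sum is nonpositive, so each round ends. Let $u_t(z)$ be the value of $\sqrt{Q_{t,z}}$ at the end of round $t$. Then $u$ is adapted and has the required accuracy.

Round $t$ is determined by $Z_1,\dots,Z_{t-1}$. It therefore increases $\mathsf E\log Q(A)$ by at least $\tau^2/2$ times its expected number of corrections. This expectation starts at $-\operatorname{Ent}(A)$ and stays nonpositive. So the expected total number of corrections is at most $2H/\tau^2$.

The list of the triples $(t,z,y)$ used determines $u$. It is a word over an alphabet of at most $24n^3N$ letters. Adding an end symbol gives a prefix code, and so $\operatorname{Ent}(u)\le(1+2H/\tau^2)\log(1+24n^3N)$. #

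We shall twice use the following thresholding rule. Suppose that $|s'-s|\le\tau$. Put $\zeta=s_0$ if $|s'-s_0|\le2\tau$, and $\zeta=s'$ otherwise. Then
$$|\zeta-s|\le3\tau,\qquad|\zeta-s_0|\le2|s-s_0|.\tag{4}$$

From now on, $\omega$ denotes a concave nondecreasing function from $[0,\infty)$ to itself. Such a function satisfies $\omega(cw)\le(1\vee c)\omega(w)$.

**Lemma 3.3** Let $A$ be a set with $H=H(A)\le w=W(A)$, and choose a side. Put $\tau_j=2^{-j}$ and $J=\lceil\log_2n\rceil$. There are arrays $G^1,\dots,G^J$, adapted to that side, such that
$$|G^j|\le18\tau_j,\qquad|G^j|\le16|v-\bar v|,\qquad\Big|\Delta(A)-\sum_j\Delta(G^j)\Big|\le15\sqrt{Hw}.\tag{5}$$
Moreover, suppose that $\widetilde G^j$ is a function of $G^j$ with $|\widetilde G^j|\le|G^j|$. Then, for every $\omega$, the level sets $A^j_s=\{\widetilde G^j>s\}$ satisfy
$$\sum_j\int_0^{18\tau_j}\sqrt{H(A_s^j)\,\omega(W(A_s^j))}\,ds\le C\ell^{5/2}\sqrt{H\omega(w)}.\tag{6}$$

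**Proof** We have $\mathsf EPv_t=\mathsf EPA_t$. Lemma 3.2 (i) therefore gives
$$|\Delta(A)-\Delta(v)|\le3\sqrt{Hw},\qquad W(v+\bar v)\le7w.$$
Let $u^j$ be given by Lemma 3.2 (ii) with $\tau=\tau_j$. Define $\zeta^j$ by the thresholding rule with $s=\sqrt v$, $s'=u^j$ and $s_0=\sqrt{\bar v}$. Put $\zeta^0=\sqrt{\bar v}$ and $G^j=(\zeta^j)^2-(\zeta^{j-1})^2$.

By (4), $|\zeta^j-\zeta^{j-1}|\le9\tau_j$ and $0\le\zeta^j\le1\wedge3(\sqrt v+\sqrt{\bar v})$. Consequently
$$|G^j|\le18\tau_j,\qquad(G^j)^2\le C\tau_j^2(v+\bar v).$$
Again by (4),
$$|(\zeta^j)^2-\bar v|\le2|\sqrt v-\sqrt{\bar v}|\cdot4(\sqrt v+\sqrt{\bar v})=8|v-\bar v|.$$
Finally, $\Delta(\bar v)=0$ and $|v-(\zeta^J)^2|\le6/n$. Hence $|\Delta(v)-\sum_j\Delta(G^j)|\le12\le12\sqrt{Hw}$. This proves (5).

The set $A_s^j$ is determined by $u^j$ and, if $j>1$, by $u^{j-1}$. So $H(A^j_s)\le C\ell H/\tau_j^2$. By Markov's inequality and $w\ge1$,
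$$W(A_s^j)\le w\min(2n,\;C\tau_j^2/s^2).$$
The $j$th integral in (6) is thus at most
$$C\sqrt{\ell H\omega(w)}\;\tau_j^{-1}\int_0^{18\tau_j}\big(1+\min(\sqrt n,\tau_j/s)\big)\,ds\le C\ell^{3/2}\sqrt{H\omega(w)}.$$
Summing over $j$ gives (6). #

We say that a set $A$ *obeys* $(\omega,\varepsilon)$, where $\varepsilon\ge0$, if
$$|\Delta(A)|\le\sqrt{H(A)\,\omega(W(A))}+\varepsilon.$$
The next lemma extends such a bound from sets of small mass to all sets. Put $K=e^\lambda$.

**Lemma 3.4** Suppose that, at each $t$, the strong mixing coefficient between the two sides is at most $\alpha$. Let $w_0\ge16Km\alpha$, and suppose that every set with $W(A)\le w_0$ obeys $(\omega,\varepsilon)$. Then every set obeys $(\Lambda^2\omega^*,\Lambda\varepsilon)$, where
$$\omega^*(w)=w+\omega(w\wedge w_0),\qquad\Lambda=e^{C\lambda}.$$

**Proof** The function $\omega^*$ is concave and nondecreasing. Write $H=H(A)$ and $w=W(A)$. If $H>w$, then $|\Delta(A)|\le w\le\sqrt{Hw}$. So only the case $H\le w$ needs an argument below.

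Let $b=C_1\ell^{5/2}$ with $C_1$ large. We prove the following by induction on $k$. If $A$ is adapted to either side, $p>0$, and $PA_t\le p$ almost surely for all $t$, then
$$|\Delta(A)|\le b^k\Big\{\sqrt{H\omega^*(w)}+\varepsilon+2n(Np)^{1/4}K^{-k/2}\Big\}.\tag{7}$$

For $k=0$, note that $A_t(Z_t)=1$ forces $P\{Z_t\}\le p$. This event has probability at most $Np$. Thus $w\le2n(1\wedge Np)\le2n(Np)^{1/4}$.

Assume (7) for $k$. Apply Lemma 3.3 with the side *opposite* to the one to which $A$ is adapted. Lemma 3.1, in the space $L^2(P)$, gives
$$\mathsf E\|v_t-\bar v_t\|\le8\alpha\sqrt p.$$
Split $G^j=G'^j+G''^j$, where $G_t'^j=G_t^j$ if $\|G_t^j\|\le16\sqrt p/K$, and $G_t'^j=0$ otherwise. By (5) and Markov's inequality,
$$\mathsf P(G_t''^j\ne0)\le\mathsf P\big(\|v_t-\bar v_t\|>\sqrt p/K\big)\le8K\alpha.$$

For $s>0$, the sets $\{\pm G''^j>s\}$ therefore have $W\le16Km\alpha\le w_0$. By hypothesis they obey $(\omega^*,\varepsilon)$.

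The sets $\{\pm G'^j>s\}$ are adapted. By Chebyshev's inequality, their $P$-measure at each time is at most $256p/(Ks)^2$. So (7) applies to them, with last term
$$2n(Np)^{1/4}K^{-(k+1)/2}\cdot4s^{-1/2}.$$

For $G=G'^j$ and $G=G''^j$, insert these bounds in the identity
$$\Delta(G)=\int_0^{18\tau_j}\big(\Delta(\{G>s\})-\Delta(\{-G>s\})\big)\,ds.\tag{8}$$
The square root terms are summed by (6). For the other terms we use $\sum_j\int_0^{18\tau_j}(1+s^{-1/2})\,ds\le C$. Together with (5), this proves (7) for $k+1$.

Now take $k=\lceil4\ell/\lambda\rceil$, so that $2nN^{1/4}K^{-k/2}\le1$. For an arbitrary set $A$, apply Lemma 3.3 with either side, and apply (7) with $p=1$ to the level sets of $\pm G^j$. By (6) and (8),
$$|\Delta(A)|\le b^{k+1}\big\{\sqrt{H\omega^*(w)}+\varepsilon+1\big\}.$$
Here $1\le\sqrt{H\omega^*(w)}$ and $\log(2b^{k+1})\le C\lambda$, which proves the lemma. #

**Proof of Theorem 3.1** Fix $q\in\{1,\dots,n\}$. Let $\Gamma=\lceil\exp\sqrt{\lambda\log n}\rceil$, and let $I\ge0$ be the least integer with $\Gamma^I\ge q$. Then $I\le1+\sqrt{(\log n)/\lambda}$.

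Put $u_i=32\Gamma K\alpha_{\Gamma^i}$. Starting from $\Omega_{I+1}=0$ and $e_{I+1}=u_I$, define
$$\Omega_i(u)=\Lambda^2\big(\Gamma^iu+\Omega_{i+1}(u\wedge u_i)\big),\qquad e_i=\Lambda e_{i+1}.$$
The functions $\Omega_i$ are concave and nondecreasing. We claim that, for $0\le i\le I$ and $g=\Gamma^i$, every set on a residue class of $\{1,\dots,n\}$ modulo $g$ satisfies
$$\frac gn|\Delta(A)|\le\sqrt{\frac{H(A)}n\,\Omega_i\Big(\frac gnW(A)\Big)}+e_i.\tag{9}$$

We argue by downward induction on $i$. First we check that sets with $gW(A)/n\le u_i$ satisfy (9) with $(\Omega_{i+1},e_{i+1})$ in place of $(\Omega_i,e_i)$.

For $i=I$, this follows from $|\Delta|\le W$. For $i<I$, split the class into $\Gamma$ classes modulo $\Gamma g$, some possibly empty. Restricting $A$ to a subclass does not increase its entropy. The numbers $g\Delta(A)/n$ and $gW(A)/n$ are the averages of their analogues over the subclasses. The induction hypothesis and the concavity of $\sqrt{\Omega_{i+1}}$ give the assertion.

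Since $g\le\Gamma n$, the class has $m\le2\Gamma n/g$ elements. The coefficient between its two sides is at most $\alpha_g$. Lemma 3.4 now gives (9), with
$$w_0=nu_i/g,\qquad\omega(w)=ng^{-2}\Omega_{i+1}(gw/n),\qquad\varepsilon=ne_{i+1}/g.$$

We next estimate $\Omega_0$. For $1\le i\le I$ we have $\Gamma^{i-1}<q$, and hence $\Gamma^i(u\wedge u_{i-1})\le32\Gamma^2KV_q(u)$. Also $u\le2V_q(u)$ for $u\le2$. Therefore, for $u\le 2$,
$$\Omega_0(u)\le L_0^2V_q(u),\qquad e_0\le L_0\alpha_q,$$
where $0\le\log L_0\le C(\lambda+\sqrt{\lambda\log n})$.

Take a set $A$ on the whole sample with $H(A)\le H$. Put $h=H/n$, $x=|\Delta(A)|/n$ and $p=n^{-1}\mathsf E\sum_tPA_t$. Then $W(A)/n\le(2p+x)\wedge2$ and $V_q(2p+x)\le2V_q(p)+qx$. So (9) with $i=0$ yields
$$x\le L_0\big(\sqrt{2hV_q(p)}+\sqrt{qhx}+\alpha_q\big).$$
Use $L_0\sqrt{qhx}\le(x+L_0^2qh)/2$. Since $q$ is arbitrary and $x\le1$, we get $x\le3L_0^2\Psi(h,p)$.

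Apply this to the sets $\{\pm\widehat g>s\}$, which are constant in time. They have entropy at most $H$, and $p\le\sigma^2/s^2$. By (2), for $0<s\le B$,
$$x\le3L_0^2(B/s)\,\Psi(h,\sigma^2/B^2).$$
Integrate this over $[B/n,B]$, and use $x\le1$ on $[0,B/n]$. Since $\Psi(h,\cdot)\ge1/n$, we obtain (3). #

**Proof of Theorem 3.2** Let $P$ be the law of $Z_1$. The excess check risk of $\theta$ over $\theta_0$ equals
$$\iint_0^{\theta(x)-\theta_0(x)}\big(F(\theta_0(x)+s|x)-\xi\big)\,ds\,d\mu(x).$$
By H2, it lies between $M_1r(\theta,\theta_0)/2$ and $M_2r(\theta,\theta_0)/2$. Fix $\theta^*\in G_n$ and put $g_\theta(x,y)=\rho(y-\theta(x))-\rho(y-\theta^*(x))$. By the definition of $\widehat\theta_n$,
$$\tfrac12M_1\mathsf Er(\widehat\theta_n,\theta_0)\le\tfrac12M_2r(\theta^*,\theta_0)+\mathsf E(P-P_n)g_{\widehat\theta_n}+1/n.\tag{10}$$

Clipping $y$ to $[-1,1]$ does not change $g_\theta$. Round the clipped value to a multiple of $1/n$, and replace $x$ by a fixed representative of its cell. This changes $g_\theta$ by at most $4/n$. The resulting sequence has the same mixing rate and takes at most $n^\nu(2n+1)$ values. We apply Theorem 3.1 to this sequence.

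Let $\delta_j=2^{-j}$, and let $J$ be the last index with $\delta_J\ge R$. For $0\le j\le J$, let $\theta^j$ be the first member of a minimal $\delta_j$-net that is within $\delta_j$ of $\widehat\theta_n$ at all representatives. Define $\zeta^j$ by the thresholding rule with $s=\widehat\theta_n$, $s'=\theta^j$ and $s_0=\theta^*$. Put $\zeta^{-1}=\theta^*$ and $g^j=g_{\zeta^j}-g_{\zeta^{j-1}}$. By (4),
$$\Big|g_{\widehat\theta_n}-\sum_jg^j\Big|\le6R,\qquad|g^j|\le\min\big(9\delta_j,\;4|\widehat\theta_n-\theta^*|\big).$$

The function $g^j$ ranges over a fixed class of at most $\exp\{2H(\delta_j,G_n)\}$ elements. With $\bar r=\mathsf Er(\widehat\theta_n,\theta^*)$, we have $\mathsf EP(g^j)^2\le C(\bar r+R)$. By (3) and (2),
$$\mathsf E(P-P_n)g_{\widehat\theta_n}\le CR+L_nS\sqrt{1+\bar r/R}\le CR+\frac{M_1}8(R+\bar r)+\frac{2L_n^2S^2}{M_1R}.$$
Insert this in (10), use $\bar r\le2\mathsf Er(\widehat\theta_n,\theta_0)+2r(\theta^*,\theta_0)$, and enlarge the constant in $L_n$. #

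**Proof of Corollary 3.1** Let $h=H(1/n,G_n)/n$ and $R=qh+\alpha_q$. The claim is trivial if $R>1$. Otherwise $V_q(u)\le qu$ gives $S\le\sqrt{qhR}+R\le2R$. #

## § 4. Rates of Convergence

Let $\Theta$ be a class of functions from $[-1,1]^d$ to $[-1,1]$ satisfying the following hypothesis.

**H4:** The members of $\Theta$ satisfy a common Hölder condition, and two distinct members agree at some point.

The second condition only excludes totally ordered families, such as the constants.

Let $\mathcal M_n^\alpha$ be the minimax value of $\mathsf Er(\widehat\theta,\theta_0)$. The infimum is over all estimators. The supremum is over all stationary processes that are α-mixing at rate $(\alpha_k)$ and satisfy H2 with $\theta_0\in\Theta$. Define $\mathcal M_n^\beta$ in the same way with β-mixing. Put
$$S_\Theta(R)=\sup_{\sqrt R\le\delta\le1}\delta\,\Psi\Big(\frac{H(\delta,\Theta)}n,\frac R{\delta^2}\Big),\qquad R_n=\inf_{1/n\le R\le1}\Big\{R+\frac{S_\Theta(R)^2}R\Big\}.$$

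**Theorem 4.1** For every class satisfying H4 and every mixing rate,
$$\frac{c\,R_n}{\log^8n}\le\mathcal M_n^\beta\le\mathcal M_n^\alpha\le L_nR_n.$$
The constants do not depend on the mixing rate. The upper bound is attained by minimizing the check loss over a net of $\Theta$.

**Corollary 4.1** Suppose that H4 holds, that $H(\delta,\Theta)=\delta^{-p+o(1)}$ as $\delta\to0$, and that $\alpha_k\asymp k^{-a}$, where $p,a>0$. Then both minimax risks are $n^{-\kappa+o(1)}$, with
$$\kappa=\min\Big\{\frac2{2+p},\ \frac a{1+a},\ \frac{2a}{1+a+ap}\Big\}.$$
The exponent $2/(2+p)$ of independent sampling is kept exactly when $a\ge\max(1,2/p)$.

The lower bound requires two lemmas. A *$(k,\varepsilon)$-cube* consists of distinct points $x_0,\dots,x_k$, numbers $c_0,\dots,c_k\in[-1,1]$, and functions $\theta_\sigma\in\Theta$, $\sigma\in\{-1,1\}^k$, such that
$$|\theta_\sigma(x_0)-c_0|\le1/n,\qquad\varepsilon\le\sigma_i(\theta_\sigma(x_i)-c_i)\le3\varepsilon\quad(1\le i\le k).$$
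Here $k\ge1$, and necessarily $\varepsilon\le1$.

**Lemma 4.1** Under H4, for every $\delta\in[n^{-1/2},1]$ there is a $(k,\varepsilon)$-cube with $\varepsilon\ge c\delta$ and $k\ge cH(\delta,\Theta)/\log^3n$.

**Proof** The two functions in H4 form a cube with $k=1$ and a fixed $\varepsilon$. We may therefore assume that $H=H(\delta,\Theta)\ge C\log^3n$.

There are at least $e^H$ functions in $\Theta$ at mutual distances greater than $\delta$. Fix $x_0$, and keep at least $e^H/n$ of them whose values at $x_0$ lie in one interval of length $2/n$. By H4, their restrictions to a grid of polynomial size are at mutual distances greater than $\delta/2$. Any two of the integer functions $\lfloor4\theta/\delta\rfloor$ thus differ by at least $2$ at some grid point.

Consider triples $(x,a,b)$, where $x$ is a grid point and $a\le b-2$ are possible values. There are $T\le n^C$ of them. A *pattern* is a collection of triples with distinct points. A family *shatters* a pattern if it realizes every choice between $a$ and $b$ at these points.

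We claim that a family of at least $(3T)^i$ of our functions shatters at least $2^i$ patterns, counting the empty one. This is clear for $i=0$. For $i\ge1$, divide the family into pairs. At least $(3T)^{i-1}$ pairs are separated by the same triple $(x,a,b)$. The subfamilies taking the values $a$ and $b$ at $x$ each shatter at least $2^{i-1}$ patterns, none involving $x$. A pattern shattered by both can also be extended by $(x,a,b)$. This proves the claim.

There are at most $(T+1)^k$ patterns of size at most $k$. Hence some shattered pattern has size at least $cH/\log^2n$. Keep a fraction at least $c/\log n$ of its triples, for which $b-a-1$ lies in a common interval $[2^s,2^{s+1})$. These give a cube with $\varepsilon=2^s\delta/8$ and centres $(a+b+1)\delta/8$. Their points differ from $x_0$ because $\varepsilon>1/n$. #

**Lemma 4.2** Suppose that a $(k,\varepsilon)$-cube exists. Let $j\in\{1,\dots,n\}$, $0<w\le1$ and $\pi$ satisfy
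$$\varepsilon w\le\pi\le w\wedge\alpha_{j-1},\qquad n\varepsilon^2w^2\le kj\pi.$$
Then $\mathcal M_n^\beta\ge\varepsilon^2w/192$.

**Proof** Divide $w$ and $\pi$ by $48$. Then $48\pi\le\alpha_{j-1}$ and $48n\varepsilon^2w^2\le kj\pi$, and we must prove the bound $\varepsilon^2w/4$.

*The marginal law.* For $\theta\in[-1,1]$, let $Q_\theta$ have density $M_1$ on $[-3,3]$ and atoms
$$Q_\theta\{-4\}=\xi-M_1(3+\theta),\qquad Q_\theta\{4\}=1-\xi-M_1(3-\theta).$$
This law has quantile $\theta$ and satisfies H2. Both atoms are at least $\xi_0/2$.

Under $P_\sigma$, let $X$ have mass $1-w$ at $x_0$ and mass $w/k$ at each other $x_i$, and let $Y$ have conditional law $Q_{\theta_\sigma(X)}$. Under $P'_\sigma$, let $X$ be uniform on $x_1,\dots,x_k$. Given $X=x_i$, let $Y=\pm4$ with probabilities $1/2\pm\eta_i$, where
$$\eta_i=\frac{M_1w(\theta_\sigma(x_i)-c_i)}{\xi_0\pi},\qquad|\eta_i|\le\frac{\varepsilon w}{2\pi}\le\frac12.$$
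Since $\pi\le w$, we can write
$$P_\sigma=\xi_0\pi P'_\sigma+(1-\xi_0\pi)P''_\sigma,$$
where $P''_\sigma$ is a probability law that depends on $\sigma$ only through $\theta_\sigma(x_0)$.

*The process.* To each $s\in\mathbb Z$ attach a uniform label, a switch that is on with probability $\xi_0\pi$, and variables $Z_s'\sim P'_\sigma$ and $Z_s''\sim P''_\sigma$. All these are independent. Let $s(t)$ be the index of the smallest label in $\{t-j+1,\dots,t\}$. Put $Z_t=Z'_{s(t)}$ if the switch at $s(t)$ is on, and $Z_t=Z_t''$ otherwise.

This process is stationary with marginal $P_\sigma$, and $\beta_Z(l)=0$ for $l\ge j$. Since $\mathsf P(s(t+1)\ne s(t))=2/(j+1)$, the expected number of indices selected during $m$ consecutive times is at most $1+2m/j$.

Replace $Z_t$ by $Z_t''$ for $-j+2\le t\le0$. This makes $(Z_t)_{t\le0}$ independent of $(Z_t)_{t\ge1}$, and it changes the past with probability at most $3\pi$. Hence $\beta_Z(l)\le6\pi\le\alpha_l$ for $1\le l<j$. So $Z$ is β-mixing at the given rate.

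*The information.* Compare with the process in which all $\eta_i=0$ and $\theta_\sigma(x_0)$ is replaced by $c_0$. Condition on the labels and switches, and bound each Kullback divergence by the $\chi^2$ divergence. The divergence between the two laws of the sample is at most
$$\frac{3n}j\,\pi\Big(\frac{\varepsilon w}\pi\Big)^2+n\cdot\frac1{n^2}\le\frac k8.$$
For uniform $\sigma$, it follows that $\sum_iI(\sigma_i;Z_1,\dots,Z_n)\le k/8$. By Fano's inequality and the concavity of the binary entropy, any estimator of the signs has average error probability at least $1/4$. If $\widehat\theta(x_i)-c_i$ has the wrong sign, the point $x_i$ contributes at least $\varepsilon^2w/k$ to $r$. The Bayes risk is thus at least $\varepsilon^2w/4$. #

**Proof of Theorem 4.1** For the upper bound, let $G_n$ be a minimal $\sqrt R$-net of $\Theta$. It satisfies H3, and $\inf_{G_n}r(\theta,\theta_0)\le R$. Its entropy at scale $\delta$ is at most both $H(\delta/2,\Theta)$ and $H(\sqrt R,\Theta)$. Use the first bound for $\delta\ge2\sqrt R$ and the second otherwise. Then $S\le2S_\Theta(R)$, and Theorem 3.2 gives $\mathcal M_n^\alpha\le L_nR_n$. The middle inequality follows from $\alpha\le\beta$.

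For the lower bound, let $D=C_2\log^4n$ with $C_2$ large. We show that, for $R\in[1/n,1]$,
$$S_\Theta(R)>DR\quad\Longrightarrow\quad\mathcal M_n^\beta\ge c_1R.\tag{11}$$

If $S_\Theta(R)>DR$, there is $\delta\in[\sqrt R,1]$ with $\Psi(h,u)>Dx$, where
$$h=H(\delta,\Theta)/n,\qquad u=R/\delta^2,\qquad x=R/\delta\le u\le1.$$
Let $q$ be the first index in $\{1,\dots,n\}$ with $\alpha_q\le x$, or $q=n$ if there is none. Then $\pi_j=\alpha_{j-1}\wedge u\ge x$ for $j\le q$, so that $V_q(u)\ge qx$.

Put $y=hV_q(u)/x^2$. If $\alpha_q\le x$, then (1) gives $\sqrt y+y+1>D$. Otherwise $y\ge nh/x\ge1/x>D$, because $\Psi\le1$. In both cases $y\ge D/4$. Since $V_q(u)\le(1+\log n)\max_{j\le q}j\pi_j$, some $j\le q$ satisfies
$$\frac{nx^2}{j\pi_j}\le\frac{4(1+\log n)H(\delta,\Theta)}D.\tag{12}$$

Take the cube of Lemma 4.1, with $\varepsilon\ge c\delta$ and $c\le1$. For large $C_2$, the right side of (12) is at most $k$. Put $w=c^2R/\varepsilon^2\le u$ and $\pi=\pi_j\wedge w$. Then $\varepsilon w\le x\wedge w\le\pi$ and $\pi\ge\pi_jw/u$. Hence
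$$\varepsilon^2w^2/\pi\le Ru/\pi_j=x^2/\pi_j.$$
By (12), Lemma 4.2 applies, and (11) follows.

Lemma 4.2 also applies to the pair in H4, with $j=1$ and $\pi=w=1/n$. It gives $\mathcal M_n^\beta\ge c/n$. Now let $R=\max(1/n,\,2\mathcal M_n^\beta/c_1)\le C\mathcal M_n^\beta$. If $R\le1$, then (11) forces $S_\Theta(R)\le DR$, and so $R_n\le(1+D^2)R$. If $R>1$, the bound $R_n\le2$ suffices. #

**Proof of Corollary 4.1** For $1/n\le h\le1$, take $q=\lceil h^{-1/(1+a)}\rceil$ in (1). We have $V_q(u)\le C(u\wedge1)^{1-1/a}$ if $a>1$, and $V_q(u)\le Cq^{1-a}\log n$ if $a\le1$. Thus, for all $h\ge1/n$,
$$\Psi(h,u)\le C\log n\,\Big\{h^{a/(1+a)}+1_{\{a>1\}}\,h^{1/2}(u\wedge1)^{(a-1)/(2a)}\Big\}.\tag{13}$$
Take $R=n^{-\kappa}$, $h=\delta^{-p}/n$ and $u=R/\delta^2$. After multiplication by $\delta$, both terms in braces are monomials in $\delta$ on $[\sqrt R,1]$. By the definition of $\kappa$, they are at most $R$ at both endpoints. By (2), $S_\Theta(R)\le n^{o(1)}R$, and so $R_n\le n^{-\kappa+o(1)}$.

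Conversely, for $h\le1$ we have $\Psi(h,u)\ge ch^{a/(1+a)}$ and $\Psi(h,1)\ge\sqrt h$. The choice $\delta=1$ gives
$$R_n\ge2\inf_RS_\Theta(R)\ge cn^{-a/(1+a)}.$$
The choice $\delta=\sqrt R$ and monotonicity give, for every $\delta_*\in(0,1]$,
$$R_n\ge\min\big\{\delta_*^2,\ \Psi(H(\delta_*,\Theta)/n,1)^2\big\}.$$
Taking $\delta_*=n^{-1/(2+p)}$ and $\delta_*=n^{-a/(1+a+ap)}$ yields the other two exponents. #

**Remark 4.1** Theorem 4.1 holds with the same $R_n$ for the conditional mean, when $|Y_t|\le4$. The squared loss is then Lipschitz and its excess risk equals $r$, so the proof of Theorem 3.2 applies without clipping $y$. In Lemma 4.2, take $Q_\theta\{\pm4\}=1/2\pm\theta/8$, and replace $M_1$ and $\xi_0$ by $1/8$ and $3/4$. The agreement between quantile and regression rates noted by Zhang (2004) therefore holds for every class satisfying H4 and every mixing rate.

**Remark 4.2** As an illustration, consider the clipped single hidden layer networks of Zhang (2004). They have a Lipschitz sigmoid, outer weights bounded in $\ell_1$, and inner weights polynomial in the number $m$ of neurons. Take $\sqrt n\le m\le n$. For $\theta_0$ in the Fourier class of that paper, the approximation error is $O(1/m)$ (Barron (1994)).

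Sample $O(\delta^{-2}\log n)$ neurons with probabilities proportional to the absolute outer weights, apply Hoeffding's inequality on a grid of polynomial size, and round the parameters. This gives $H(\delta,G_n)\le C\delta^{-2}\log^2n$ for $1/n\le\delta\le1$.

If $\alpha_k=O(k^{-a})$, put $\kappa_0=\min\{1/2,\,a/(1+a)\}$ and $R=n^{-\kappa_0}$. Then (13) gives $S\le CR\log^2n$. Under H1 and H2, Theorem 3.2 yields
$$\mathsf Er(\widehat\theta_n,\theta_0)\le n^{-\kappa_0+o(1)}.$$
Zhang's exponent is $a/(2a+4)$, and it requires β-mixing.

**Remark 4.3** We do not claim that the factor $L_n$ is optimal. The lower bounds use the freedom to choose $\mu$, so faster rates may hold for a particular design.
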